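# From Pairs to Populations: Constant-Factor Seed Selection in Fully Signed Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When supportive and hostile relationships coexist, a seed can do harm, and two nearly useless seeds can be valuable together. Influence is then neither monotone nor submodular, and greedy selection can be arbitrarily bad. The recent RASH framework for Harm Minimization accordingly states guarantees only for networks with one edge sign. We give a constant-factor guarantee for arbitrary signs. Under linear diffusion with sustained seeds, our algorithm attains $1/10$ of the optimal net awareness on directed signed networks, with no assumption on balance, reciprocity or degree. The key fact is that the awareness produced by any $k$ seeds is a nonnegative combination, of total weight at most $2k$, of the awareness produced by single seeds and pairs. When influence rarely returns to its origin, the ratio improves to essentially $1/3$, which is optimal under the Small-Set Expansion Hypothesis. Randomized campaigns attain $1/10$ of the optimal harm reduction for every exponent $1\le p\le\infty$. Linearity is necessary: every nonlinear odd monotone response, including the RASH gate, makes seed selection NP-hard to approximate within $n^{1-\varepsilon}$.

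**Index Terms:** Signed Social Networks, Information Diffusion, Influence Maximization, Harm Minimization

## I. Introduction

A campaign in a social network recruits a few advocates and relies on their influence to reach everyone else. If all relationships are supportive, standard models give diminishing returns, and greedy selection attains $1-1/e$ of the optimum [2]–[4]. Distrust removes this structure. An advocate pushes opponents away from the message, and those opponents influence others in turn.

Zahoor, Bashir and Gillani [1] introduced the RASH model to describe continuous, reversible awareness in such networks. Their Harm Minimization objective measures how far vulnerable individuals fall short of their safety thresholds. Their approximation guarantee decays exponentially with the horizon and is stated only for networks whose edges share one sign. The fully signed case, which motivates the model, has no guarantee.

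We determine which response functions allow one. Among odd monotone responses, only the linear ones do. Even there the obstacles are substantial. Seeds that keep advocating also block the influence that would have passed through them, and this interaction can make the submodularity ratio arbitrarily small. Our algorithm replaces diminishing returns with a different property: up to a constant, all synergy among seeds is accounted for by pairs.

Our contributions are the following.

- **Structure.** Every $k$-seed awareness vector decomposes into vectors with at most two seeds, with total weight at most $2k$ (Theorem 1).
- **Approximation.** Net awareness has a $1/10$-approximation for every sign pattern (Theorem 4).
- **A sharp threshold.** If influence returns to its origin with probability at most $\eta$, the ratio $(1-\eta)/(3-\eta)$ is attainable. Under the Small-Set Expansion Hypothesis, $1/3+\varepsilon$ is NP-hard for arbitrarily small $\eta>0$ (Theorems 3 and 4).
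- **Harm and competition.** Randomized campaigns attain ratio $1/10$ for every harm exponent (Theorem 5). With arbitrary prior beliefs and opposing zealots, the number of supporters has a $1/20$-approximation (Theorem 6).
- **Limits.** A nonlinear response makes the problem hard to approximate within $n^{1-\varepsilon}$. So does requiring a single seed set when $1<p<\infty$ (Theorem 2).

## II. Related Work

### A. Diffusion Models on Signed Networks

Linear averaging, with signs reversed along hostile edges, underlies Altafini's model [7], the signed voter model [8] and the signed Friedkin–Johnsen model [9]. The optimization problems in [8] and [9] change the *initial* or *internal* opinions of $k$ nodes. The objective is then additive, so sorting solves them. Irreversible signed cascades are surveyed in [1].

### B. Influence Maximization

Holding the *expressed* opinions of $k$ nodes at the maximum is the Campaign problem of Gionis, Terzi and Tsaparas [4], the closest predecessor of our work. For unsigned networks they proved it NP-hard, monotone and submodular. Related problems on placing stubborn agents appear in [5], [6]. We know of no earlier constant-factor guarantee for Campaign with arbitrary signs.

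### C. Related Techniques

Assortment optimization under Markov chain choice also selects absorbing states of an unsigned chain. It has an exact linear program without a budget [10] and constant-factor approximations with one [11]. Lemma 1(b) is a signed analogue of the former, and the fixed point behind it resembles the reflection map of [12]. The trace bound in Theorem 1 is a signed, directed version of Foster's resistance identity [13]. Our rounding uses leave-one-out stability, as in learning theory [14], and our lotteries use the method of Carr and Vempala [15].

## III. Preliminaries

| Symbol | Description |
|---|---|
| $W$, $L=I-W$ | Signed influence matrix and its Laplacian |
| $x^S$ | Equilibrium awareness under seed set $S$ |
| $w_i$, $b_i$ | Weight and safety threshold of node $i$ |
| $\sigma(S)$ | Net awareness $w\cdot x^S$ |
| $\Phi(U)$ | $\max_{S\subseteq U}\sigma(S)$ |
| $\eta$ | Largest return probability, called the echo |

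**Signed network model.** Let $V$ have $n$ nodes. The entry $W_{ij}$ is the influence of $j$ on $i$. It is positive for a supportive edge and negative for a hostile one. Inputs are rational. Vector inequalities and $|W|$ are entrywise, $e_v$ is a unit vector, and $m(D)=\sum_{v\in D}m_v$.

**Assumption 1.** Every row of $|W|$ sums to at most $1$, and $|W|^t\to0$.

The second condition holds whenever every node is influenced, directly or indirectly, by a node whose row sum is below $1$. The decay may be arbitrarily slow.

**The signed walk.** A walk at $i$ moves to $j$ with probability $|W_{ij}|$ and dies with the remaining probability. Its sign starts at $+1$ and flips on each hostile edge. By Assumption 1 it dies almost surely. The *echo* $\eta<1$ is the maximum, over $v$, of the probability that the walk from $v$ returns to $v$.

Any values on $U\subseteq V$ extend uniquely to a vector $y$ with $Ly=0$ outside $U$. In this *harmonic extension*, $y_i$ is the expectation of the sign times the value at the walk's first visit to $U$, counted as zero if there is no visit. This gives the maximum principle
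$$Ly=0\text{ outside }U\quad\Longrightarrow\quad \|y\|_\infty\le\max_{v\in U}|y_v|. \tag{1}$$

## IV. Proposed Work

### A. Diffusion Model

Seeds are held at awareness $1$. Every other node starts at $0$ and follows
$$x_i(t+1)=(1-\alpha_i)x_i(t)+\alpha_iF\big((Wx(t))_i\big),\qquad 0<\alpha_i\le1. \tag{2}$$

RASH has this update with $F(z)=\tanh(z)\mathbf 1[|\tanh z|\ge\theta]$. Its weights are $W_{ij}=(1-\lambda_i)a_{ji}$ on supportive edges and $W_{ij}=-\lambda_ia_{ji}$ on hostile ones, where $a_{ji}$ is edge strength and $\lambda_i$ is susceptibility. The formula printed in [1] omits this minus sign, and we follow its stated interpretation of hostile edges. RASH also sets its seeds only at time zero. Theorem 2 covers that convention too, and Corollary 1 treats one-time interventions.

Except in Theorem 2(a), we take $F(z)=z$. The iteration matrix is then dominated in absolute value by that of a lazy version of the walk, so (2) converges. Its limit $x^S$ is the harmonic extension of the value $1$ on $S$. Thus $x^\emptyset=0$ and
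$$\|x^S\|_\infty\le1,\qquad 0\le Lx^S\le2,\qquad \operatorname{supp}(Lx^S)\subseteq S. \tag{3}$$

### B. Influence and Harm Objectives

The *net awareness* of $S$ is $\sigma(S)=w\cdot x^S$, and $\mathrm{OPT}_k=\max_{|S|\le k}\sigma(S)$. Here $w$ may have entries of either sign.

For $w\ge0$ and $b_i\in(0,1]$, the harm of an awareness vector $y$, as in [1], is
$$H_p(y)=\sum_iw_i\max\{0,b_i-y_i\}^p,\qquad 1\le p<\infty .$$
We also put $H_\infty(y)=\max_i\max\{0,b_i-y_i\}$. The *harm reduction* $R_p(y)=H_p(0)-H_p(y)$ is concave and vanishes at $0$. When all $b_i=1$, we have $R_1(x^S)=\sigma(S)$.

A *lottery* $\mu$ is a distribution on sets of at most $k$ seeds. Its harm is evaluated at the mean awareness $x^\mu=\mathbb E_{S\sim\mu}x^S$.

### C. Properties of the Objective

**Example 1 (Failure of Greedy Selection).** Let $W_{12}=W_{21}=-(1-\varepsilon)$ be the only nonzero entries, and let $w_1=w_2=1$. Then $\sigma(\{1\})=\sigma(\{2\})=\varepsilon$, while $\sigma(\{1,2\})=2$. Add two isolated nodes of weight $2\varepsilon$. With $k=2$, greedy obtains only $4\varepsilon$. If instead $w_2=0$, then $\sigma(\{2\})<0$, so monotonicity also fails.

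We first study the best subset of a given candidate set. We then prove the pair decomposition, followed by the hardness results.

#### 1) Absorption and Stability

Place mass $w_v$ at each node and let it travel along the signed walk. Nodes of a candidate set $U$ absorb positive net mass and pass on negative net mass. Formally, define $\varphi=\varphi^U$ and $m=m^U$ by
$$\tau=w+W^\top\varphi,\qquad
\varphi_v=\begin{cases}\min\{\tau_v,0\},&v\in U,\\ \tau_v,&v\notin U,\end{cases}
\qquad m=\tau-\varphi. \tag{4}$$

A change $\Delta$ in $\varphi$ changes the right side of the middle equation by at most $|W|^\top|\Delta|$. Some power of this map is therefore a contraction, and (4) has a unique solution. The vector $m$ is nonnegative and supported on $U$. Since $w=m+L^\top\varphi$,
$$w\cdot y=m\cdot y+\varphi\cdot Ly\quad\text{for every }y. \tag{5}$$
Define
$$\mathcal C(U)=\{y:\ Ly\ge0,\ \operatorname{supp}(Ly)\subseteq U,\ y_v\le1\text{ for }v\in U\}.$$

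**Lemma 1 (Absorption and Stability).**

(a) If $Ly\ge0$ is supported on $U$, then $w\cdot y\le m^U\cdot y$.

(b) $\Phi(U)=\|m^U\|_1=\sigma(\operatorname{supp}m^U)$, and $\mathcal C(U)=\operatorname{conv}\{x^S:S\subseteq U\}$. In particular, linear programming computes $\Phi(U)$.

(c) If $U'\subseteq U$ and $D=U\setminus U'$, then $\|m^U-m^{U'}\|_1\le2m^U(D)$.

(d) If moreover $D=\{v\}$, then $|\varphi^U_v-\varphi^{U'}_v|\le m^U_v/(1-\eta)$.

*Proof.* (a) Use (5) and the fact that $\varphi\le0$ on $U$.

(b) Let $A=\operatorname{supp}m$. Then $\varphi=0$ on $A$ and $Lx^A=0$ outside $A$, so (5) gives $\sigma(A)=\|m\|_1$. For $y\in\mathcal C(U)$, part (a) gives
$$w\cdot y\le\|m\|_1=\sigma(A).$$
By (3), $\mathcal C(U)$ contains $x^S$ for every $S\subseteq U$, which proves the first assertion. The same inequality holds for every $w$. Hence no hyperplane separates a point of $\mathcal C(U)$ from the convex hull of these vectors, which proves the second.

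(c) Let $\Delta$ denote the value for $U$ minus the value for $U'$. Since $\Delta\tau=W^\top\Delta\varphi$, we have $\|\Delta\tau\|_1\le\|\Delta\varphi\|_1$.

For $v\notin D$, both systems obtain $\varphi_v$ and $m_v$ from $\tau_v$ by the same two nondecreasing functions. Hence
$$|\Delta\tau_v|=|\Delta\varphi_v|+|\Delta m_v|.$$
For $v\in D$, we have $\Delta m_v=m_v^U$, so
$$|\Delta\tau_v|\ge|\Delta\varphi_v|-m^U_v.$$
Summing over all nodes gives $\sum_{v\notin D}|\Delta m_v|\le m^U(D)$. The nodes of $D$ contribute another $m^U(D)$.

(d) The last two displays give $|\Delta\varphi|\le|W|^\top|\Delta\varphi|+m_v^Ue_v$. Iterating,
$$|\Delta\varphi_v|\le m_v^U\sum_{t\ge0}(|W|^t)_{vv}.$$
The sum is the expected number of visits to $v$ by the walk from $v$, which is at most $1/(1-\eta)$. ∎

#### 2) Pair Decomposition

Example 1 shows that single seeds cannot account for the value of a seed set. Pairs always can.

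**Theorem 1 (Pair Decomposition).** For every $S\subseteq V$ there are coefficients $z_P\ge0$ such that
$$x^S=\sum_{P\subseteq S,\ |P|\le2}z_Px^P,\qquad \sum_Pz_P\le2|S|.$$

*Proof.* Assume $S\neq\emptyset$. We reduce to a matrix on $S$, prove two claims about its inverse, and then cut random trajectories into pairs.

*Reduction to $S$.* For $a,b\in S$, consider the first visit to $S$, after time zero, of the walk from $a$. Let $Q_{ab}$ be the probability that it occurs at $b$ with positive sign, minus the probability that it occurs at $b$ with negative sign. Conditioning on the first step shows that
$$(Ly)|_S=(I-Q)\,y|_S\quad\text{whenever }Ly=0\text{ outside }S. \tag{6}$$
The matrix $|Q|$ is dominated by the transition matrix of the walk observed on $S$. Thus $Q$ satisfies Assumption 1, and (1) applies to $I-Q$.

Start one walk with transition matrix $|Q|$ from each node of $S$. Let $\pi_a$ be the expected total number of visits to $a$. The expected numbers of steps $a\to b$ and of deaths at $a$ are
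$$c_{ab}=\pi_a|Q_{ab}|,\qquad \kappa_a=\pi_a\Big(1-\sum_b|Q_{ab}|\Big).$$
Counting departures and arrivals gives
$$\pi_a=\kappa_a+\sum_bc_{ab}=1+\sum_bc_{ba}. \tag{7}$$

For $Q_{ab}\ne0$, put $s_{ab}=\operatorname{sgn}Q_{ab}$ and $d_{ab}=e_b-s_{ab}e_a$. Let $M=\operatorname{diag}(\pi)(I-Q)$ and $K=M^{-1}$. Expanding and using (7),
$$M+M^\top=\sum_{a,b}c_{ab}\,d_{ab}d_{ab}^\top+\sum_a(1+\kappa_a)\,e_ae_a^\top. \tag{8}$$
In particular, $M+M^\top$ is positive definite.

*Claim 1: If $d=e_a$ or $d=d_{ab}$, then $\|Kd\|_\infty\le d^\top Kd$.*

The vector $y=Ke_a$ satisfies $(I-Q)y=e_a/\pi_a$. By (1), $\|y\|_\infty=|y_a|$. Also $y_a>(Qy)_a\ge-|y_a|$, so $y_a>0$. Hence $|K_{ba}|\le K_{aa}$ for all $b$. This proves the claim for $e_a$, and for $d_{aa}\in\{0,2e_a\}$.

Next, $M^\top=\operatorname{diag}(\pi)(I-Q^*)$ with $Q^*_{ab}=\pi_bQ_{ba}/\pi_a$. By (7), every row of $|Q^*|$ sums to less than $1$. The preceding argument therefore applies to $M^\top$ and gives $|K_{ab}|\le K_{aa}$ for all $a,b$.

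Now let $a\ne b$, $s=s_{ab}$ and $y=Kd_{ab}$. Then
$$y_b=K_{bb}-sK_{ba}\ge0,\qquad -sy_a=K_{aa}-sK_{ab}\ge0.$$
Thus $d_{ab}^\top y=|y_a|+|y_b|$. This is at least $\|y\|_\infty$ by (1), because $(I-Q)y$ vanishes outside $\{a,b\}$.

*Claim 2:*
$$\sum_{a,b}c_{ab}\|Kd_{ab}\|_\infty+\sum_a\|Ke_a\|_\infty\le2|S|. \tag{9}$$

By Claim 1 and (8), the left side is at most
$$\operatorname{tr}\big(K(M+M^\top)\big)=|S|+\operatorname{tr}Z,\qquad Z=KM^\top.$$
Direct multiplication gives $Z^\top MZ=M$. Adding the transpose of this identity shows that $Z$ preserves the positive definite form $M+M^\top$. All eigenvalues of $Z$ therefore have modulus $1$, and $\operatorname{tr}Z\le|S|$.

*Cutting trajectories.* For each of the $|S|$ walks, with trajectory $v_0,\dots,v_\ell$, form the sequence
$$e_{v_0},\ d_{v_0v_1},\ \dots,\ d_{v_{\ell-1}v_\ell}.$$
Divide it into blocks, beginning a new block at every negative step. Let $u_1,\dots,u_g$ be the last nodes of the blocks. Positive steps telescope, so the block sums are
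$$e_{u_1},\quad e_{u_1}+e_{u_2},\quad\dots,\quad e_{u_{g-1}}+e_{u_g}.$$
Each is nonnegative, nonzero and supported on at most two nodes. Together they count the origin of each negative step twice and the place of death once.

Let $\nu_\rho$ be the expected number of blocks with sum $\rho$, over all the walks. Then
$$\Big(\sum_\rho\nu_\rho\,\rho\Big)_a=\kappa_a+2\sum_{b:\,Q_{ab}<0}c_{ab}=(M\mathbf1)_a,$$
so $\sum_\rho\nu_\rho K\rho=\mathbf 1$. The triangle inequality within each block, together with (9), gives
$$\sum_\rho\nu_\rho\|K\rho\|_\infty\le2|S|.$$

Let $y^\rho$ be the harmonic extension of $K\rho$ from $S$ to $V$. By linearity, $x^S=\sum_\rho\nu_\rho y^\rho$. By (6), $Ly^\rho$ equals $\operatorname{diag}(\pi)^{-1}\rho$ on $S$, and it vanishes elsewhere. Hence
$$y^\rho/\|K\rho\|_\infty\in\mathcal C(\operatorname{supp}\rho).$$
Lemma 1(b) writes this vector as a convex combination of vectors $x^P$ with $P\subseteq\operatorname{supp}\rho$. Substituting these combinations proves the theorem. ∎

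#### 3) Hardness

**Theorem 2 (Necessity of Linearity and of Lotteries).** For every $\varepsilon>0$, the following problems are NP-hard to approximate within a factor $n^{1-\varepsilon}$, even on two-layer networks with all $w_i=b_i=1$.

(a) Maximize net awareness under any fixed odd, nondecreasing, nonlinear $F:[-1,1]\to[-1,1]$. This also holds at horizon $1$ with seeds set only at time zero.

(b) Maximize $R_p(x^S)$ over $|S|\le k$ under the linear response, for any fixed $1<p<\infty$.

*Proof.* Both constructions use *sources*, which have no incoming edges, and *readers*, which have no outgoing edges. The awareness $x_v\in\{0,1\}$ of a source records whether it is seeded. There is a special source $0$, and $k$ is the number of sources.

(a) There are positive rationals $s,t$ with $s+t\le1$ and
$$\Delta=F(s+t)-F(s)-F(t)\ne0.$$
Otherwise $F$ would be linear on the rationals, and hence everywhere by monotonicity. Three readers with inputs $sx_u+tx_v$, $-sx_u$ and $-tx_v$ have total awareness $\Delta x_ux_v$, also when $u=v$. Reversing their edge signs gives $-\Delta x_ux_v$.

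Given a graph $(V',E')$ and an integer $1\le j\le|V'|$, create a source for each vertex. Use these gadgets to make the total reader awareness equal to
$$|\Delta|\Big(x_0\sum_{v\in V'}x_v-(j-1)x_0^2-\sum_{uv\in E'}x_ux_v\Big).$$
A vertex set $X$ spanning $e$ edges contains an independent set of size at least $|X|-e$. The maximum of the expression is therefore at least $|\Delta|$ if the graph has an independent set of size $j$, and at most $0$ otherwise.

Replicate all readers $D$ times. A seeded source contributes $1$ itself, and seeding a reader adds at most $2$. The optimum is thus at least $|\Delta|D$ in the first case and at most $2k$ in the second. Since $n\le D\cdot\mathrm{poly}(k)$, a sufficiently large polynomial $D$ gives the gap $n^{1-\varepsilon}$.

At horizon $1$, with seeds set only at time zero and a common rate $\alpha$, the same argument applies with $\alpha\Delta$ in place of $\Delta$.

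(b) A node of awareness $z$ contributes $g(z)=1-(1-z)^p$. By strict concavity, $g(z)+g(-z)$ is nonpositive, vanishes at $0$, and is at most $-c$ for $|z|\ge1/4$, where $c=c(p)>0$.

We reduce from positive 1-in-3 SAT [18], with one source per variable. Add one reader with input $x_0$. For each clause $\{u,v,v'\}$, add $\lceil1/c\rceil$ pairs of readers with inputs
$$\pm(x_u+x_v+x_{v'}-x_0)/4.$$
The readers contribute $1$ if $x_0=1$ and each clause has exactly one true variable. Otherwise they contribute at most $0$. After replication, the optimum is at least $D$ for satisfiable instances and at most $2^pk$ for the others. Choose $D$ as before. ∎

For the linear problem we use the Small-Set Expansion Hypothesis [16], in an equivalent form from [17]. Let $J$ be the random walk matrix of a regular weighted graph on $n_0$ vertices, and write $J(X,Y)=\sum_{u\in X,v\in Y}J_{uv}$. The hypothesis says that for all $\gamma>0$ and $B>1$ there is $\delta\in(0,1/B)$ for which the following cases are NP-hard to distinguish.

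- **Yes:** some set $Z$ of size $\delta n_0$ has $J(Z,Z)\ge(1-\gamma)|Z|$.
- **No:** every set $Z$ with $\delta/B<|Z|/n_0<B\delta$ has $J(Z,Z)\le\gamma|Z|$.

**Theorem 3 (The Barrier at One Third).** Under this hypothesis, for every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{OPT}_k$ with ratio $1/3+\varepsilon$, even when $w\ge0$ and $\eta\le\varepsilon$.

*Proof.* Choose a large integer $q$, and put $\gamma=q^{-2}$, $B=q+2$ and $\zeta=\gamma\delta$. For each graph vertex, create one *relay* and $q$ *receivers*.

- Relay $u$ influences each receiver of $v$ with strength $-J_{vu}$.
- Each receiver influences each relay with strength $-(1-\zeta)/(qn_0)$.
- Receivers have weight $(1+\delta)/(qn_0)$, and relays have weight $1/n_0$.
- The budget is $k=(q+1)\delta n_0$.

Assumption 1 holds. After leaving a relay, the surviving walk is uniform on the receivers and then uniform on the relays. Hence $\eta\le\sum_{t\ge1}(1-\zeta)^t/n_0$, which is at most $\varepsilon$ for large $n_0$.

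Seed a set $X$ of receivers and a set $Y$ of relays. Let $\bar x$ be the mean receiver awareness, and define
$$z=(1-\zeta)\bar x,\qquad a=\frac{|X|}{qn_0},\qquad e=\frac1{qn_0}\sum_{i\in X}J(v(i),Y),$$
where $v(i)$ is the vertex of receiver $i$. Unseeded relays have awareness $-z$. A receiver of $v$ therefore has input $z-(1+z)J(v,Y)$.

Since $J$ is doubly stochastic, the mean receiver input is minus the mean relay awareness. Awareness equals input at every unseeded receiver. Averaging awareness minus input over the receivers thus gives
$$\bar x+\text{(mean relay awareness)}=a(1-z)+(1+z)e. \tag{10}$$
The objective $\sigma$ equals this quantity plus $\delta\bar x$.

*No case.* Enlarge the set of vertices underlying $X\cup Y$ to a set $Z$ of size $k$. Then $e\le J(Z,Z)/n_0\le\gamma(q+1)\delta$. Also $a\le(1+1/q)\delta$. Therefore
$$\sigma\le\delta\big(1+2/q+\zeta+2\gamma(q+1)\big).$$

*Yes case.* Seed all relays and receivers of $Z$. Then $a=\delta$ and $e\ge(1-\gamma)\delta$. The left side of (10) equals $\zeta\bar x+\delta(1+z)$, so
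$$\delta(1-z)=\zeta\bar x+(1+z)(\delta-e)\le3\gamma\delta.$$
Thus $\bar x\ge z\ge1-3\gamma$, and $\sigma\ge\delta(3-6\gamma)$.

The ratio of the two bounds tends to $1/3$ as $q\to\infty$. ∎

### D. Seed Selection

By Theorem 1, every $x^S$ with $|S|\le k$ belongs to the polytope
$$\mathcal P_k=\Big\{y=\sum_{|P|\le2}z_Px^P:\quad z\ge0,\quad \sum_Pz_P=2k,\quad y\le\mathbf1\Big\},$$
where $P=\emptyset$ takes any unused weight. Hence $\Lambda=\max_{y\in\mathcal P_k}w\cdot y$ is at least $\mathrm{OPT}_k$.

**Algorithm 1: Sample and Prune**

1. If $k\le9$, find an optimal set $U$ by enumeration and go to Step 5.
2. Solve the linear program defining $\Lambda$, obtaining coefficients $z_P$.
3. Draw $\lfloor k/2\rfloor$ sets independently, choosing $P$ with probability $z_P/(2k)$. Let $U$ be their union.
4. If $\Phi(U)<\Lambda/10$, return to Step 3.
5. While some $v\in U$ has $\Phi(U\setminus\{v\})=\Phi(U)$, delete it. Return the remaining set $A$.

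By Lemma 1(b), a node outside $\operatorname{supp}m^U$ can always be deleted in Step 5. The output therefore satisfies
$$A=\operatorname{supp}m^A,\qquad \sigma(A)=\Phi(A). \tag{11}$$

#### 1) Approximation Guarantee

**Lemma 2 (Rounding).** Let $(P,g)$ be a random pair consisting of a set and a vector, with finitely many outcomes, such that $Lg\ge0$ is supported on $P$. Suppose that $y=2k\,\mathbb Eg$ satisfies $y\le\mathbf1$. Suppose also that, for some $\beta\ge0$, every outcome and every $U'\subseteq V$ satisfy
$$(m^{U'\cup P}-m^{U'})\cdot g\le\beta\,m^{U'\cup P}(P\setminus U'). \tag{12}$$
If $U$ is the union of $\ell$ independent copies of $P$, then
$$\mathbb E\,\Phi(U)\ge\frac{\ell}{\ell+2k\beta}\;w\cdot y.$$

*Proof.* Let $(P_j,g_j)$ be the samples and let $U_j=\bigcup_{i\ne j}P_i$. By Lemma 1(a) and (12),
$$w\cdot g_j\le m^U\cdot g_j\le m^{U_j}\cdot g_j+\beta\,m^U(P_j\setminus U_j).$$
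The vector $m^{U_j}$ is nonnegative and independent of $g_j$. Hence
$$\mathbb E[m^{U_j}\cdot g_j]=\frac{\mathbb E[m^{U_j}]\cdot y}{2k}\le\frac{\mathbb E\,\Phi(U_j)}{2k}\le\frac{\mathbb E\,\Phi(U)}{2k}.$$
The sets $P_j\setminus U_j$ are pairwise disjoint, so their $m^U$-masses sum to at most $\Phi(U)$. Summing over $j$ gives
$$\frac{\ell}{2k}\,w\cdot y\le\Big(\frac{\ell}{2k}+\beta\Big)\mathbb E\,\Phi(U).\qquad∎$$

**Theorem 4 (Seed Selection with Arbitrary Signs).** Let $W$ satisfy Assumption 1, and let $w$ be arbitrary.

(a) Algorithm 1 runs in expected polynomial time. It always returns a set $A$ with $|A|\le k$ and $\sigma(A)\ge\mathrm{OPT}_k/10$.

(b) A polynomial-time algorithm returns at most $k$ seeds of expected value at least $\frac{1-\eta}{3-\eta}\mathrm{OPT}_k$.

(c) For every fixed $\varepsilon>0$, a polynomial-time algorithm returns at most $2\lceil4k/\varepsilon\rceil$ seeds of expected value at least $(1-\varepsilon)\mathrm{OPT}_k$.

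All three statements also hold when seeds must lie in a prescribed subset of $V$.

*Proof.* For the distribution in Step 3, take $g=x^P$. Since $\|x^P\|_\infty\le1$, Lemma 1(c) gives (12) with $\beta=2$. With $\ell$ samples, Lemma 2 yields
$$\mathbb E\,\Phi(U)\ge\frac{\ell}{\ell+4k}\Lambda.$$
Taking $\ell=\lceil4k/\varepsilon\rceil$ and pruning proves (c).

For (a), we may assume $k\ge10$. Then $\ell=\lfloor k/2\rfloor\ge5k/11$, so $\mathbb E\,\Phi(U)\ge5\Lambda/49$. Since $|U|\le k$, we also have $0\le\Phi(U)\le\Lambda$. Each trial therefore passes Step 4 with probability at least $5/49-1/10=1/490$. By (11), the output has value at least $\Lambda/10$.

For (b), maximize $w\cdot L^{-1}r$ subject to
$$r\ge0,\qquad \sum_vr_v\le2k,\qquad L^{-1}r\le\mathbf 1.$$
By (3), the optimum is at least $\mathrm{OPT}_k$. Choose $(P,g)=(\{v\},L^{-1}e_v)$ with probability $r_v/(2k)$, and $(\emptyset,0)$ with the remaining probability. Identity (5) gives
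$$(m^{U'\cup\{v\}}-m^{U'})\cdot L^{-1}e_v=\varphi_v^{U'}-\varphi_v^{U'\cup\{v\}}.$$
By Lemma 1(d), condition (12) holds with $\beta=1/(1-\eta)$. Apply Lemma 2 with $\ell=k$ and prune.

Finally, Theorem 1 uses only subsets of $S$, and $Lx^S$ is supported on $S$. Both relaxations can therefore be restricted to the permitted seeds. ∎

Theorems 3 and 4(b) identify $1/3$ as the approximation threshold as the echo tends to zero. Small echo is a natural condition. If all strengths are at most $1/d$ in absolute value and all rows of $|W|$ sum to at most $1-\zeta$, then $\eta\le1/(\zeta d)$.

The next consequence concerns networks that change during a campaign, a direction raised in [1].

**Corollary 1 (Temporal Signed Networks).** Let $x(t+1)=W(t)x(t)$ for $t<T$, with $x(0)=0$, where every row of $|W(t)|$ sums to at most $1$. An intervention $(v,t)$ overwrites $x_v(t)$ with $1$. For any linear objective in the trajectory, one can choose at most $k$ interventions attaining $1/3$ of the optimum in expectation, in time polynomial in $T$ and the input size.

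*Proof.* The time-expanded network on the pairs $(v,t)$ is acyclic. It satisfies Assumption 1 and has $\eta=0$, so Theorem 4(b) applies. ∎

#### 2) Harm Minimization

**Theorem 5 (Harm Reduction for Every Exponent).** Fix $p\in[1,\infty]$. In expected time polynomial in the input size and $\log(1/\varepsilon)$, one can compute a lottery $\mu$ such that
$$R_p(x^\mu)\ge\tfrac1{10}\max_{\text{lotteries }\nu}R_p(x^\nu)-\varepsilon.$$
The same holds if both lotteries must leave every individual with nonnegative mean awareness.

*Proof.* For $k\le9$, optimize directly over all lotteries. Otherwise, note that $\mathcal P_k$ contains every $x^\nu$. Use the ellipsoid method [19] to find a rational $y\in\mathcal P_k$ that maximizes $R_p$ within $\varepsilon$, imposing $y\ge0$ if required. Concavity gives $R_p(y/10)\ge R_p(y)/10$. It remains to realize $y/10$ as a lottery.

Following [15], consider the system in unknowns $(u,\theta)\in\mathbb R^V\times\mathbb R$ given by
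$$u\cdot y/10\ge\theta+1,\qquad u\cdot x^S\le\theta\quad\text{for all }|S|\le k.$$
If $(u,\theta)$ satisfies the first inequality, run Algorithm 1 with weights $u$. Step 4 guarantees a set $A$ with $u\cdot x^A\ge u\cdot y/10>\theta$. Thus a violated constraint can be found at every point.

The vectors $x^S$ have polynomial bit length by Cramer's rule. The ellipsoid method therefore produces polynomially many sets $S_1,\dots,S_q$ whose constraints, with the first inequality, are already infeasible. No hyperplane then separates $y/10$ from $\operatorname{conv}\{x^{S_1},\dots,x^{S_q}\}$. A final linear program finds the lottery. ∎

#### 3) Prior Beliefs and Opposing Campaigns

Let $|h_i|\le1-\sum_j|W_{ij}|$. Define $\xi^S$ by $\xi_i^S=1$ on $S$ and $\xi^S_i=(W\xi^S)_i+h_i$ elsewhere. The vector $h$ represents internal opinions in the signed Friedkin–Johnsen model, or the influence of fixed zealots in the signed voter model. For $w\ge0$, the weighted number of supporters is
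$$N(S)=\sum_iw_i\,\frac{1+\xi^S_i}{2}.$$
This is the signed version of the Campaign objective [4].

**Theorem 6 (Signed Campaign).** In expected polynomial time one can find $A$ with $|A|\le k$ and $N(A)\ge\frac1{20}\max_{|S|\le k}N(S)$.

*Proof.* Extend the signed walk as follows. When it dies at $j$, multiply its sign by an independent random sign of mean $h_j/(1-\sum_l|W_{jl}|)$. Under seed set $S$, stop the walk earlier if it visits $S$. The walk from $i$ then ends positive with probability $(1+\xi_i^S)/2$. In particular, $\|\xi^S\|_\infty\le1$.

Let $V_0=\{v:\xi_v^\emptyset\le0\}$. Let $S^*$ be optimal, and put $S_0=S^*\cap V_0$. Consider a walk that ends positive under $S^*$ but not under $S_0$. Its first visit to $S^*$ must occur outside $V_0$ and with positive sign. Conditioned on such a first visit, the unseeded walk ends positive with probability more than $1/2$. Hence
$$N(S^*)\le N(S_0)+2N(\emptyset). \tag{13}$$

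Run Algorithm 1 with seeds restricted to $V_0$, obtaining $A$. The vector $d=\xi^A-\xi^\emptyset$ satisfies $Ld=0$ outside $A$ and $d\ge1$ on $A$. By (11), $\varphi^A=0$ on $A$. Identity (5) therefore gives
$$w\cdot d=m^A\cdot d\ge\sigma(A).$$

On the other hand, $L(\xi^{S_0}-\xi^\emptyset)=L\xi^{S_0}-h$ is nonnegative and supported on $S_0$. Thus $(\xi^{S_0}-\xi^\emptyset)/2\in\mathcal C(S_0)$, and
$$w\cdot(\xi^{S_0}-\xi^\emptyset)\le2\Phi(S_0)\le20\,\sigma(A).$$
These bounds give $N(S_0)-N(\emptyset)\le20\,(N(A)-N(\emptyset))$. Together with (13), they yield
$$N(S^*)\le20N(A)-17N(\emptyset)\le20N(A).\qquad∎$$

#### 4) Complexity

For $k\ge10$, Algorithm 1 computes $O(n^2)$ equilibria and solves one linear program with $O(n^2)$ nonnegative variables and $n+1$ constraints. It needs at most $490$ sampling rounds in expectation. Each round and each deletion test evaluates $\Phi$ by one further linear program.

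## V. Conclusion

Hostile edges destroy monotonicity and submodularity, but under linear diffusion they cost only a constant factor in seed selection. Two facts explain this: every campaign decomposes into pairs, and the mass absorbed by an optimally pruned set is stable under deletions. Together they give guarantees for net awareness, harm reduction, temporal networks and campaigns against existing opposition. Unless $\mathrm P=\mathrm{NP}$, no nonlinear odd monotone response admits a polynomial-time constant-factor approximation for net awareness.

**Limitations.** The algorithms assume normalized linear dynamics, so for the RASH gate itself our result is hardness. The general harm guarantee concerns mean awareness under a lottery. Optimality of $1/3$ is conditional on the Small-Set Expansion Hypothesis and is established only in the limit of small echo. We report no experiments.

**Future work.** For networks with strong echo, the best ratio lies between $1/10$ and the conditional bound $1/3$, and we leave its value open. It would also be useful to handle unequal seed costs and to avoid enumerating all pairs.

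## References

[1] A. Zahoor, J. Bashir and I. A. Gillani, "From propagation to protection: Risk-aware diffusion for harm minimization in signed social networks," arXiv:2608.21040, 2026.

[2] D. Kempe, J. Kleinberg and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[3] E. Mossel and S. Roch, "Submodularity of influence in social networks: From local to global," *SIAM J. Comput.*, 2010.

[4] A. Gionis, E. Terzi and P. Tsaparas, "Opinion maximization in social networks," *SDM*, 2013.

[5] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi and A. Scaglione, "Binary opinion dynamics with stubborn agents," *ACM Trans. Econ. Comput.*, 2013.

[6] D. S. Hunter and T. Zaman, "Optimizing opinions with stubborn agents," arXiv:1806.11253.

[7] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, 2013.

[8] Y. Li, W. Chen, Y. Wang and Z.-L. Zhang, "Influence diffusion dynamics and influence maximization in social networks with friend and foe relationships," *WSDM*, 2013.

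[9] X. Zhou, H. Sun, W. Xu, W. Li and Z. Zhang, "Friedkin-Johnsen model for opinion dynamics on signed graphs," arXiv:2407.10680, 2024.

[10] J. Feldman and H. Topaloglu, "Revenue management under the Markov chain choice model," *Oper. Res.*, 2017.

[11] A. Désir, V. Goyal, D. Segev and C. Ye, "Constrained assortment optimization under the Markov chain-based choice model," *Manage. Sci.*, 2020.

[12] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Ann. Probab.*, 1981.

[13] R. M. Foster, "The average impedance of an electrical network," *Reissner Anniversary Volume*, 1949.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.

[15] R. Carr and S. Vempala, "Randomized metarounding," *Random Struct. Algorithms*, 2002.

[16] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," *STOC*, 2010.

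[17] P. Raghavendra, D. Steurer and M. Tulsiani, "Reductions between expansion problems," *CCC*, 2012.

[18] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[19] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
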